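\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\FAR}{\mathrm{FAR}}
\newcommand{\CCR}{\mathrm{CCR}}

\title{\textbf{Spreading the Prototypes: The Kneser--Poulsen Inequality\\
up to a Near-Linear Factor in Every Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prototype-based open-set recognizer accepts features that fall in a union of
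balls, and its prototypes are chosen to be far apart. Whether larger pairwise
distances always produce a union of larger volume is the Kneser--Poulsen
conjecture of 1954--55. For $C$ balls in $\R^d$ it is known when $d\le2$ or
$C\le d+3$. For arbitrary configurations, the bounds known to us lose a factor
exponential in $d$, beginning with Kneser's $3^d$.

We prove the conjectured inequality up to a factor $O(d)$ for congruent balls
and $O(d\log d)$ for arbitrary radii. There is no restriction on the number of
balls or on their positions, and the same bounds hold for spherical caps. For
congruent balls the factor improves to $1+o(1)$ whenever $\log C=o(\sqrt d)$.
The companion inequality for intersections of balls holds up to a factor
$e\sqrt d$. The main proof gives each cap its own exponential tilt and selects
all tilts together by a fixed-point argument.

For open-set recognition, the results justify distance-based prototype design
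far beyond the simplex regime. In isotropic models with $\log C=o(\sqrt d)$,
spreading the prototypes costs at most a vanishing fraction of the best correct
classification rate at any false acceptance rate up to $1/2$, where the best is
taken over all scorers. We do not prove the conjecture with factor one.
\end{abstract}

%% ============================================================
\section{Introduction}\label{sec:intro}

An open-set recognizer must label inputs from $C$ known classes and refuse all
others \cite{scheirer}. A common design assigns a prototype in $\R^d$ to each
class and accepts a feature only if it is close to some prototype. The
prototypes are placed as far apart as possible, which leads to the regular
simplex when $d\ge C-1$. The same configuration emerges in neural collapse
\cite{papyan}.

\textbf{Acceptance regions and pairwise distances.}
Sharma and Mourya \cite{sharma} showed that, for balanced equal-norm prototypes
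in any dimension, the acceptance region of their squared ratio score is a union
of congruent balls. They assess configurations through pairwise distances.
Their upper bounds on the false acceptance rate (FAR) are union bounds that do
not depend on those distances, and they ask for a tighter link between geometry
and rejection. The basic question behind such a link is the following.
\emph{If every pairwise distance between the prototypes grows, must the union
of the balls grow too?}
A positive answer would mean that spreading the prototypes improves the optimal
trade-off between classification and rejection in every isotropic model
(Section~\ref{sec:corollaries}).

\textbf{The theory gap.}
This question was posed by Poulsen \cite{poulsen} and Kneser \cite{kneser}. In
its usual form, their conjecture states that $\|p_j-p_k\|\le\|q_j-q_k\|$ for all
$j,k$ implies
\begin{equation}\label{eq:kp}
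\vol\bigcup_{j=1}^C B(p_j,r_j)\;\le\;\kappa\,\vol\bigcup_{j=1}^C B(q_j,r_j)
\end{equation}
with $\kappa=1$. For $d\ge3$ the conjecture is known for all configurations
only when $C\le d+3$ \cite{bc02}, just past the simplex regime. Without a bound
on $C$, Kneser obtained $\kappa=3^d$. False acceptance rates are themselves
exponential in $d$, so a loss of that size does not even allow their exponents
to be compared.

\textbf{Our contributions.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Near-linear loss for all configurations
(Sections~\ref{sec:envelope}--\ref{sec:main}).}
We prove \eqref{eq:kp} with $\kappa=O(d\log d)$, and with $\kappa=O(d)$ for
congruent balls. The same holds for caps on the sphere
(Theorem~\ref{thm:main}). To our knowledge these are the first subexponential
bounds valid for all configurations.

\item \textbf{Vanishing loss for superpolynomially many classes
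(Section~\ref{sec:few}).}
For congruent balls and $\log C\le\sqrt d$ we obtain
$\kappa=1+O(\log C/\sqrt d)$, and likewise for congruent caps smaller than a
hemisphere (Theorem~\ref{thm:few}).

\item \textbf{Intersections (Section~\ref{sec:inter}).}
Spreading the centres increases the volume of an intersection of balls by a
factor of at most $e\sqrt d$ (Theorem~\ref{thm:inter}).

\item \textbf{Consequences for recognition (Section~\ref{sec:corollaries}).}
The bounds transfer to false acceptance rates, to the optimal open-set
trade-off over all scorers, and to accuracy under radially nonincreasing noise.
\end{enumerate}

\paragraph{Summary of the main argument.}
Slepian's inequality shows that certain integrals of maxima of exponentials
increase when the prototypes are spread. Such an integral bounds the measure of
a union of caps from above. The difficulty is to make the bound tight, because
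a crowded cap and an isolated cap need different exponential rates. We give
every cap its own rate and integrate against the weight $e^{-\|g\|}$ on $\R^d$.
The region where one exponential dominates is then convex and carries a
log-concave measure. Brouwer's theorem selects the rates so that these measures
are simultaneously centred on the boundaries of their caps. Log-concavity then
limits the loss to $O(\sqrt d)$ in the angular direction, and the range of rates
costs $O(\sqrt d\log d)$ in the radial direction.

\textbf{Paper structure.}
Sections~\ref{sec:related} and~\ref{sec:prelim} give the background and the
assumptions. Sections~\ref{sec:envelope} and~\ref{sec:cells} develop the
comparison and the choice of rates. Section~\ref{sec:main} contains the volume
theorems and Section~\ref{sec:corollaries} their applications. The longer proofs
are in the Appendix.

%% ============================================================
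\section{Related Work}\label{sec:related}

\textbf{Exact cases of the conjecture.}
Gromov \cite{gromov} proved the intersection inequality for $C\le d+1$.
Csik\'os \cite{csikos} proved \eqref{eq:kp} with $\kappa=1$ when the
configurations are joined by a continuous contraction. Bezdek and Connelly
\cite{bc02} showed that a piecewise smooth contraction in two extra dimensions
suffices, which settles the plane and the case $C\le d+3$. Other known cases
include hemispheres \cite{bc04}, sufficiently large common radii
\cite{gorbovickis} and special classes of contractions \cite{bn}.

\textbf{Bounds for arbitrary configurations.}
The factor $3^d$ follows by selecting disjoint balls around some of the $p_j$
and noting that they remain disjoint around the $q_j$. Better selection
theorems can lower the base; see \cite{rado} for recent work on that problem.
The method always loses an exponential factor, because sphere packings have
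exponentially small density.

\textbf{Gaussian analogues.}
Monotonicity under contractions is well understood once balls are replaced by
Gaussian profiles. This goes back to Slepian \cite{slepian}. Mourtada
\cite{mourtada} proved it for the Wills functional, and Aishwarya and Li
\cite{al} for R\'enyi entropies of Gaussian convolutions.
Lemma~\ref{lem:slepian} below is of the same kind. Our contribution is the
passage from such smooth comparisons back to a sharp radius.

\textbf{Optimal prototypes.}
For $C\le d+1$, Mulgund \cite{mulgund1,mulgund2} proved that the regular simplex
is optimal for Gaussian decoding and for Gaussian maxima. Jin, Li, Tan and Wang
\cite{jltw} proved that it maximizes the measure of a union of congruent caps.
Balitskiy, Karasev and Tsigler \cite{bkt} discuss how decoding reduces to unions
of balls, a reduction we reuse in Section~\ref{sec:corollaries}. Alcala et
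al.\ \cite{alcala} study softmax codes for $d+2\le C\le2d$. These works identify
optimal configurations for small $C$, whereas we compare two given
configurations for any $C$.

%% ============================================================
\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.}
Put $[x]_+:=\max(x,0)$ and $\hat g:=g/\|g\|$. The letter $K$ denotes an absolute
constant whose value may change from line to line. Let $B(u,r)$ be the closed
ball and $\sigma$ the uniform probability measure on $S^{d-1}$. For a unit
vector $u$, let $D(u,r):=S^{d-1}\cap B(u,r)$. This cap is smaller than a
hemisphere exactly when $r<\sqrt2$.

\begin{assumption}[A0: Basic objects]
Throughout, $C\ge2$ and $d\ge2$. We are given radii $r_1,\dots,r_C>0$ and two
codes $P=(p_j)_{j\le C}$ and $Q=(q_j)_{j\le C}$ in $\R^d$. We write
$\cB(P):=\bigcup_jB(p_j,r_j)$, and similarly for $Q$.
\end{assumption}

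\begin{assumption}[A1: Contraction]
$\|p_j-p_k\|\le\|q_j-q_k\|$ for all $j,k$.
\end{assumption}

\begin{assumption}[A1$'$: Unit-norm contraction]
A1 holds and all $p_j,q_j$ are unit vectors. We write
$\cD(P):=\bigcup_jD(p_j,r_j)$, and similarly for $Q$.
\end{assumption}

\begin{assumption}[A2: Common radius]
$r_1=\dots=r_C=r$.
\end{assumption}

\textbf{Classical tools.}
Besides Brouwer's theorem and the Brunn--Minkowski inequality, we use the
following results. Of these, Theorem~\ref{thm:main} needs only (F1) and (F2).
\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em,itemsep=2pt]
\item \emph{Slepian} \cite{slepian}. Under A1$'$, for a standard Gaussian vector
$G$ and all real $t_j$,
\[
\Prob(\exists j:\langle G,p_j\rangle>t_j)\le\Prob(\exists j:\langle G,q_j\rangle>t_j).
\]
\item \emph{Pr\'ekopa--Leindler} \cite{prekopa}. If nonnegative measurable
functions satisfy $f(\frac{g_0+g_1}2)^2\ge f_0(g_0)f_1(g_1)$ for all $g_0,g_1$,
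then $(\int f)^2\ge\int f_0\int f_1$. Marginals of log-concave functions are
log-concave.
\item \emph{Spherical isoperimetry} \cite{ledoux}. Among Borel subsets of
$S^{d-1}$ of given measure, a cap has the $\varepsilon$-neighbourhood of least
measure, for every $\varepsilon>0$.
\item \emph{Doubling the dimension} \cite{bc02}. Under A1, regard $P$ and $Q$
as codes in $\R^{2d}$. For any radii, the intersection of the $2d$-dimensional
balls around $Q$ has no larger volume than that around $P$.
\end{enumerate}

%% ============================================================
\section{Exponential Envelopes and Their Comparison}\label{sec:envelope}

In this section and the next, assume A1$'$ and $r_j<\sqrt2$ for all $j$. We
scale Lebesgue measure $dg$ on $\R^d$ so that $\int e^{-\|g\|}dg=1$. In polar
coordinates $g=\rho x$, this means
$dg=\rho^{d-1}\,d\rho\,d\sigma(x)/\Gamma(d)$.

Give cap $j$ a \emph{tilt} $\beta_j\in(0,1)$ and define
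\begin{equation}\label{eq:params}
h_j:=\frac{r_j^2}2\in(0,1),\qquad
b_j:=1-\beta_j+\beta_jh_j,\qquad
a_j:=\frac{\beta_jh_j}{b_j}.
\end{equation}
As $\beta_j$ increases from $0$ to $1$, so does $a_j$. Moreover,
\begin{equation}\label{eq:brange}
h_j\le b_j\le\min\{1,h_j/a_j\}.
\end{equation}
For a nonempty index set $I$, the \emph{envelope integral} of $P$ is
\[
Z(P,\beta):=\int\max_{j\in I}\,b_j^d\,e^{\beta_j\langle g,p_j\rangle-\|g\|}\,dg<\infty.
\]

\begin{lemma}[Envelope comparison]\label{lem:slepian}
For every $I$ and all tilts, $Z(P,\beta)\le Z(Q,\beta)$.
\end{lemma}

\begin{proof}
The identity
$e^{-\|g\|}=\int_0^\infty e^{-\|g\|^2/(4s)}e^{-s}(\pi s)^{-1/2}\,ds$
shows that $e^{-\|g\|}dg$ is a mixture of centred isotropic Gaussian measures.
Hence (F1) holds for it. For each $y>0$, the set where
$\max_jb_j^de^{\beta_j\langle g,p_j\rangle}>y$ is a union of half-spaces
$\{\langle g,p_j\rangle>t_j\}$, and the thresholds $t_j$ are the same for $P$
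and $Q$. Apply (F1) and integrate over $y$.
\end{proof}

The next lemma is a Vitali-type selection. Apart from repeated centres, it
discards a cap only in favour of a much larger one, and so it costs only a
constant.

\begin{lemma}[Separation of scales]\label{lem:prune}
There is a nonempty index set $I$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item the points $q_j$, $j\in I$, are distinct;
\item if $j,k\in I$ and $D(q_j,r_j)$ meets $D(q_k,r_k)$, then $r_k<d\,r_j$;
\item $\sigma(\cD(P))\le e^4Z(P,\beta)$ for every choice of tilts.
\end{enumerate}
\end{lemma}

\begin{proof}
Process the indices in order of nonincreasing radius. Discard $j$ if some index
$k$ already retained has $q_k=q_j$, or has $r_k\ge d\,r_j$ and
$D(q_k,r_k)\cap D(q_j,r_j)\ne\emptyset$. This gives (i) and (ii).

In the first case $p_j=p_k$ and $r_j\le r_k$. In the second,
$\|p_j-p_k\|\le\|q_j-q_k\|\le r_j+r_k$. In both cases
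$D(p_j,r_j)\subseteq D(p_k,(1+2/d)r_k)$. Thus every $x\in\cD(P)$ satisfies
$\|x-p_k\|\le(1+2/d)r_k$ for some $k\in I$. For that $k$,
\[
\int_0^\infty b_k^d\,e^{\rho(\beta_k\langle x,p_k\rangle-1)}\frac{\rho^{d-1}d\rho}{\Gamma(d)}
=\left(\frac{1-\beta_k+\beta_kr_k^2/2}{1-\beta_k+\beta_k\|x-p_k\|^2/2}\right)^{d}
\ge\Bigl(1+\frac2d\Bigr)^{-2d}\ge e^{-4}.
\]
Integrating over $x\in\cD(P)$ proves (iii).
\end{proof}

We fix this set $I$. It remains to find tilts for which $Z(Q,\beta)$ is not much
larger than $\sigma(\cD(Q))$. That problem involves only $Q$.

%% ============================================================
\section{Convex Cell Geometry and Balanced Tilts}\label{sec:cells}

For $j\in I$ define
\begin{align}
X_j(g)&:=\beta_j\bigl((1-h_j)\|g\|-\langle g,q_j\rangle\bigr)
=\tfrac12\beta_j\|g\|\bigl(\|\hat g-q_j\|^2-r_j^2\bigr),\label{eq:X}\\
Y_j(g)&:=b_j\|g\|,\qquad
H_j(g):=X_j(g)+Y_j(g)=\|g\|-\beta_j\langle g,q_j\rangle.\notag
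\end{align}
All three functions are convex. We have $H_j\ge0$ and $X_j\ge-a_jY_j$. For
$g\ne0$, the inequality $X_j(g)\le0$ is equivalent to $\hat g\in D(q_j,r_j)$.

The \emph{cell} of $j$ is
\[
\Omega_j:=\bigl\{g:\ d\log b_j+\beta_j\langle g,q_j\rangle\ge
d\log b_k+\beta_k\langle g,q_k\rangle\ \text{ for all }k\in I\bigr\}.
\]
The cells are convex polyhedra. The vectors $\beta_jq_j$ are distinct, so the
cells partition $\R^d$ up to a null set. Put
\[
Z_j:=\int_{\Omega_j}b_j^de^{-H_j}\,dg,\qquad
m_j(t):=\int_{\Omega_j\cap\{X_j\le t\}}b_j^de^{-Y_j}\,dg,
\]
so that $Z(Q,\beta)=\sum_jZ_j$. The quantity $m_j(0)$ involves only directions
inside the cap $D(q_j,r_j)$. Our aim is to bound $Z_j$ by a small multiple of it.

When $Z_j>0$, let $\Prob_j$ and $\E_j$ refer to a random vector $g$ with density
$b_j^de^{-H_j}\mathbf 1_{\Omega_j}/Z_j$, together with an independent standard
exponential variable $E$. The \emph{smoothed margin} of the cell is
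$M_j:=X_j(g)+E$.

\begin{lemma}[Log-concavity of the margin]\label{lem:margin}
The density of $M_j$ is $f_j(t)=e^{-t}m_j(t)/Z_j$, and it is log-concave.
\end{lemma}

\begin{proof}
The density at $t$ is $\E_j[e^{-(t-X_j)}\mathbf 1\{X_j\le t\}]$, which is the
stated expression. The set $\{(g,t):g\in\Omega_j,\ X_j(g)\le t\}$ is convex and
$e^{-Y_j}$ is log-concave. Hence $m_j$ is log-concave by (F2).
\end{proof}

\begin{lemma}[Average energy]\label{lem:energy}
The indices with $Z_j>0$ and $\E_jH_j\le2d$ carry at least half of $\sum_jZ_j$.
\end{lemma}

\begin{proof}
Let $F:=\max_jb_j^de^{-H_j}$. It is locally Lipschitz and decays exponentially.
Each $H_j$ is homogeneous of degree one, so $\rho\,\partial_\rho F=-H_jF$ in the
interior of $\Omega_j$. Integration by parts against $\rho^{d-1}d\rho$ along
each ray gives $\sum_jZ_j\,\E_jH_j=d\sum_jZ_j$. Now apply Markov's inequality.
\end{proof}

The following estimate uses (F2) in the manner of Maurey \cite{maurey}.

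\begin{lemma}[Concentration across the cap boundary]\label{lem:conc}
Let $W_j(g):=\|g\|^{1/2}\bigl(\|\hat g-q_j\|-r_j\bigr)$. For every $w>0$,
\[
\Prob_j(W_j\le-w)\,\Prob_j(W_j\ge w)\le e^{-w^2/2}.
\]
\end{lemma}

\begin{proof}
Take $g_0,g_1\in\Omega_j$ with $W_j(g_0)\le-w$ and $W_j(g_1)\ge w$, and put
$\rho_i:=\|g_i\|$. The triangle inequality gives
$\|\hat g_0-\hat g_1\|\ge w(\rho_0^{-1/2}+\rho_1^{-1/2})$. Therefore
\[
H_j(g_0)+H_j(g_1)-2H_j\Bigl(\frac{g_0+g_1}2\Bigr)
=\rho_0+\rho_1-\|g_0+g_1\|
\ge\frac{\rho_0\rho_1\|\hat g_0-\hat g_1\|^2}{2(\rho_0+\rho_1)}\ge\frac{w^2}2.
\]
The midpoint lies in $\Omega_j$. Apply (F2) with
$f=e^{-w^2/4}e^{-H_j}\mathbf 1_{\Omega_j}$, taking for $f_0$ and $f_1$ the
restrictions of $e^{-H_j}\mathbf 1_{\Omega_j}$ to the two events.
\end{proof}

Changing one tilt moves the walls of the neighbouring cells, so the tilts have
to be chosen together.

\begin{proposition}[Balanced tilts]\label{prop:balance}
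There are tilts with $a_j\ge1/(2d)$ for all $j\in I$ such that every index with
$Z_j>0$ satisfies one of the following:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item $\Prob_j(M_j\le0)=1/2$;
\item $a_j=1/(2d)$ and $\Prob_j(M_j\le0)\ge1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
Raise $\beta_j$ if the median of $M_j$ is positive and lower it if the median is
negative. When $\beta_j$ is close to $1$, the median is negative whatever the
other tilts are. Brouwer's theorem gives a fixed point of this adjustment.
Appendix~\ref{app:balance} contains the full proof.
\end{proof}

\begin{proposition}[Cell estimate]\label{prop:cell}
For the tilts of Proposition~\ref{prop:balance}, every index with $Z_j>0$ and
$\E_jH_j\le2d$ satisfies
\[
Z_j\le K\sqrt{a_jd}\;m_j(0).
\]
\end{proposition}

\begin{proof}[Proof sketch]
The claim is a lower bound on $f_j(0)$. In case (a), Lemma~\ref{lem:conc} places
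a quarter of the mass of $M_j$ in an interval of length $K\sqrt{a_jd}$. A
log-concave density is at least half its supremum at its median. In case (b),
$X_j$ lies in $[-8,0]$ with probability at least $1/4$.
Appendix~\ref{app:cell} contains the full proof.
\end{proof}

%% ============================================================
\section{Volume Bounds Under Contraction}\label{sec:main}

\begin{theorem}[Kneser--Poulsen up to a near-linear factor]\label{thm:main}
There is an absolute constant $K$ such that, for all $C$, $d$ and all radii:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item under A1$'$, $\ \sigma(\cD(P))\le K\,d\log d\;\sigma(\cD(Q))$;
\item under A1, $\ \vol\cB(P)\le K\,d\log d\;\vol\cB(Q)$.
\end{enumerate}
If A2 also holds, then $d\log d$ can be replaced by $d$ in both parts.
\end{theorem}

\begin{proof}
\emph{Reduction to a radial integral.}
If some $r_j\ge\sqrt2$, then $\sigma(\cD(Q))\ge1/2$ and (i) is immediate.
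Otherwise take $I$ from Lemma~\ref{lem:prune} and the tilts from
Proposition~\ref{prop:balance}. Lemmas~\ref{lem:slepian}, \ref{lem:prune}
and~\ref{lem:energy} and Proposition~\ref{prop:cell} give
\[
\sigma(\cD(P))\le e^4Z(Q,\beta)\le K\sqrt d\,\sum_{j\in I}\sqrt{a_j}\,m_j(0).
\]
Let $\pi_b(\rho):=b^d\rho^{d-1}e^{-b\rho}/\Gamma(d)$ be the Gamma density, and
let $I(x):=\{j\in I:x\in D(q_j,r_j)\}$. The cells overlap only in null sets, so
polar coordinates give
\begin{equation}\label{eq:radial}
\sigma(\cD(P))\le K\sqrt d\int_{\cD(Q)}\Lambda(x)\,d\sigma(x),\qquad
\Lambda(x):=\int_0^\infty\max_{j\in I(x)}\sqrt{a_j}\,\pi_{b_j}(\rho)\,d\rho,
\end{equation}
where an empty maximum is zero.

\emph{The radial integral.}
For $b_0>0$ and $L\ge1$,
\begin{equation}\label{eq:shtarkov}
\int_0^\infty\max_{b_0\le b\le Lb_0}\pi_b(\rho)\,d\rho
=1+\frac{d^de^{-d}}{\Gamma(d)}\log L\le1+\sqrt d\,\log L.
\end{equation}
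Indeed, $b\mapsto\pi_b(\rho)$ is unimodal with peak at $b=d/\rho$. The ranges
$\rho\le d/(Lb_0)$ and $\rho\ge d/b_0$ contribute $\int_0^d\pi_1$ and
$\int_d^\infty\pi_1$, which add up to $1$. Between them the integrand equals
$d^de^{-d}/(\Gamma(d)\rho)$. The inequality follows from Stirling's lower bound.

By \eqref{eq:brange} we have $h_j\le b_j\le2d\,h_j$. By
Lemma~\ref{lem:prune}(ii), the numbers $h_j$ with $j\in I(x)$ differ by a factor
of at most $d^2$. Since $a_j\le1$, formula \eqref{eq:shtarkov} with $L=2d^3$
gives $\Lambda(x)\le K\sqrt d\log d$. This proves (i).

Under A2, write $h$ for the common value of the $h_j$. If
$2^kh\le b_j<2^{k+1}h$, then $a_j\le2^{-k}$ by \eqref{eq:brange}. Hence
\[
\Lambda(x)\le\sum_{k\ge0}2^{-k/2}\bigl(1+\sqrt d\log2\bigr)\le K\sqrt d,
\]
and \eqref{eq:radial} gives the factor $Kd$.

\emph{From caps to balls.}
Let $\iota_\varepsilon(y):=(\varepsilon y,\sqrt{1-\varepsilon^2\|y\|^2})\in S^d$.
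On a fixed bounded set, this map multiplies distances by
$\varepsilon(1+O(\varepsilon^2))$ and $d$-dimensional volumes by
$\varepsilon^d(1+O(\varepsilon^2))$. Fix $\lambda>1$. For small $\varepsilon$,
the codes $\iota_\varepsilon(P)$ and $\iota_\varepsilon(\lambda Q)$ satisfy
A1$'$ in $\R^{d+1}$. Apply the spherical bound with radii $\varepsilon r_j$ and
divide by $\varepsilon^d$. Letting $\varepsilon\to0$ and then $\lambda\to1$
proves (ii), including its form under A2.
\end{proof}

\textbf{Interpretation.}
After taking $d$th roots, the factor becomes $1+O(\log d/d)$. Thus the
conjecture is asymptotically true for the volume radius, uniformly over all
configurations and radii. In particular, no family of counterexamples can
violate it by more than $O(d\log d)$.

\subsection{Vanishing Loss for Superpolynomially Many Classes}\label{sec:few}

\begin{theorem}[Asymptotically exact comparison]\label{thm:few}
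Assume A2 and $\log C\le\sqrt d$. Under A1$'$ with $r<\sqrt2$,
\[
\sigma(\cD(P))\le\Bigl(1+\frac{K\log C}{\sqrt d}\Bigr)\sigma(\cD(Q)).
\]
Under A1, the same inequality holds between $\vol\cB(P)$ and $\vol\cB(Q)$ for
every $r$.
\end{theorem}

\begin{proof}[Proof sketch]
Divide the measure of the union by that of a single cap. Isoperimetry shows that
this ratio changes slowly with the radius. Slepian's inequality compares the
ratios for $P$ and $Q$ after a random relative perturbation of order $d^{-1/2}$.
Appendix~\ref{app:few} contains the full proof.
\end{proof}

\subsection{Intersections}\label{sec:inter}

An intersection of balls is convex, so a single exponential rate is enough. The
resulting bound follows quickly from (F4).

\begin{theorem}[Intersections of balls]\label{thm:inter}
Under A1,
\[
\vol\bigcap_jB(q_j,r_j)\le\frac{d!\,e^d}{d^d}\,\vol\bigcap_jB(p_j,r_j)
\le e\sqrt d\,\vol\bigcap_jB(p_j,r_j).
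\]
\end{theorem}

\begin{proof}
Let $v_P(t):=\vol\{y:\|y-p_j\|^2\le r_j^2+t\text{ for all }j\}$, and define
$v_Q$ likewise. Both functions are continuous and nondecreasing. They vanish for
$t\le-r_1^2$ and grow polynomially. By (F4) and Fubini's theorem,
\begin{equation}\label{eq:double}
\int_{\R^d}v_Q(t-\|z\|^2)\,dz\le\int_{\R^d}v_P(t-\|z\|^2)\,dz
\qquad\text{for all }t.
\end{equation}
If $v_P(0)=0$, the case $t=0$ gives $v_Q(0)=0$. So assume $v_P(0)>0$. By the
Brunn--Minkowski inequality, $v_P^{1/d}$ is concave where it is positive. It is
also unbounded. Hence $v_P(t)\le v_P(0)[1+\beta t/d]_+^d$ for some $\beta>0$ and
all $t$. Multiply \eqref{eq:double} by $\beta e^{-\beta t}$, integrate over $t$,
and cancel $\int e^{-\beta\|z\|^2}dz$. This gives
\[
v_Q(0)\le\int\beta e^{-\beta t}v_Q(t)\,dt\le\int\beta e^{-\beta t}v_P(t)\,dt
\le v_P(0)\int_{-d}^\infty e^{-s}\Bigl(1+\frac sd\Bigr)^dds
=\frac{d!\,e^d}{d^d}\,v_P(0).
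\]
Finally, $d!\le e\,d^{d+1/2}e^{-d}$.
\end{proof}

%% ============================================================
\section{Practical Corollaries}\label{sec:corollaries}

With the constants of Theorems~\ref{thm:main} and~\ref{thm:few}, define
\[
\kappa(C,d):=
\begin{cases}
1+K\log C/\sqrt d,&\log C\le\sqrt d,\\
Kd,&\text{otherwise.}
\end{cases}
\]

Following \cite{sharma}, a code is \emph{balanced equal-norm} if its points are
distinct, have a common norm $R$ and sum to zero. The squared ratio score
$U_2^P(z)$ is the smallest squared distance from $z$ to a point of $P$, divided
by the mean of the other $C-1$ squared distances.

\begin{corollary}[False acceptance of the ratio score]\label{cor:far}
Let $P$ and $Q$ be balanced equal-norm codes with the same $R$, satisfying A1.
For every $\theta\in(0,1)$ and every rotation-invariant law of the unknown
feature $Z_U$,
\[
\Prob\bigl(U_2^P(Z_U)\le\theta\bigr)\le\kappa(C,d)\,\Prob\bigl(U_2^Q(Z_U)\le\theta\bigr).
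\]
\end{corollary}

\begin{proof}
Let $\gamma:=(1+\theta/(C-1))/(1-\theta)$. It is shown in \cite{sharma} that
$\{U_2^P\le\theta\}=\bigcup_jB(\gamma p_j,R\sqrt{\gamma^2-1})$, and the same
holds for $Q$. These balls avoid the origin. On each sphere about the origin
they therefore cut congruent caps smaller than a hemisphere, possibly empty.
Condition on $\|Z_U\|$ and apply Theorems~\ref{thm:main} and~\ref{thm:few}.
\end{proof}

Thus spreading the prototypes at a fixed threshold cannot improve the
exponential rate of the FAR. Its effect on recognition should be measured at a
fixed FAR instead.

Consider features on $S^{d-1}$ and a code $P$ of unit vectors. Unknown features
are uniform. The $C$ classes are equally likely, and class $j$ has density
$f(\langle x,p_j\rangle)$ with respect to $\sigma$, where $f$ is nondecreasing.
A rule consists of measurable functions $\phi_j\ge0$ with $\sum_j\phi_j\le1$,
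where $\phi_j(x)$ is the probability of accepting $x$ with label $j$. Its false
acceptance and correct classification rates are
\[
\FAR:=\sum_j\int\phi_j\,d\sigma,\qquad
\CCR:=\frac1C\sum_j\int\phi_j(x)f(\langle x,p_j\rangle)\,d\sigma(x).
\]
Let $\CCR^*_P(\alpha)$ be the largest $\CCR$ among rules with $\FAR\le\alpha$.

\begin{corollary}[Scorer-agnostic trade-off]\label{cor:ccr}
Under A1$'$, for every such $f$ and every $\alpha\le1/2$,
\[
\CCR^*_P(\alpha)\le\kappa(C,d)\,\CCR^*_Q(\alpha).
\]
\end{corollary}

\begin{proof}
An optimal rule picks the most likely class. By the Neyman--Pearson lemma, it
accepts a set of measure $\alpha$ on which the largest likelihood is greatest.
Hence
\[
\CCR^*_P(\alpha)=\frac1C\int_0^\infty
\min\Bigl\{\alpha,\ \sigma\bigl\{x:\max_jf(\langle x,p_j\rangle)>y\bigr\}\Bigr\}\,dy.
\]
Up to a null set, each level set is a union of congruent caps. If the caps
contain hemispheres, the minimum equals $\alpha$ for both codes. Otherwise
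Theorems~\ref{thm:main} and~\ref{thm:few} apply.
\end{proof}

\begin{corollary}[Radial noise]\label{cor:noise}
Assume A1. Let the classes be equally likely, and let each feature equal its
prototype plus noise with a radially nonincreasing density. Then the Bayes
accuracy of $P$ is at most $\kappa(C,d)$ times that of $Q$.
\end{corollary}

\begin{proof}
For a noise density $f(\|y\|)$, the Bayes accuracy of $P$ is
$C^{-1}\int\max_jf(\|y-p_j\|)\,dy$. Up to null sets, the level sets of the
integrand are unions of congruent balls. Apply the two theorems at each level.
\end{proof}

\begin{corollary}[Lipschitz images]\label{cor:lip}
Let $A\subset\R^d$, let $T:A\to\R^d$ be $1$-Lipschitz, and let $B_r$ be the open
ball of radius $r$ about the origin. Then
$\vol(T(A)+B_r)\le Kd\,\vol(A+B_r)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to finite sets that increase to a dense subset of
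$A$, and use monotone convergence.
\end{proof}

%% ============================================================
\section{Conclusion}\label{sec:conclusion}

Pairwise distances control the size of a union of balls or caps up to a factor
$O(d\log d)$, for any number of centres and any radii. For congruent balls the
factor is $O(d)$, and it tends to one when $\log C=o(\sqrt d)$. In the latter
range, spreading the prototypes is asymptotically harmless for the optimal
open-set trade-off in every isotropic model of Section~\ref{sec:corollaries}.

\textbf{Limitations and future work.}
We have not proved \eqref{eq:kp} with $\kappa=1$, nor with a constant
independent of $d$. Replacing an indicator by an exponential has an inherent
cost. Even for one ball,
\[
\inf_{\beta>0}\frac{\int e^{\beta(r^2-\|y\|^2)}dy}{\vol B(0,r)}
=\Gamma\Bigl(\frac d2+1\Bigr)\Bigl(\frac{2e}d\Bigr)^{d/2}\sim\sqrt{\pi d}.
\]
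A bounded factor would require this cost to cancel between the two codes, as it
does in Theorem~\ref{thm:few}. Our constants are not optimized, and the bounds
are of interest for large $d$. The recognition corollaries assume isotropy,
which learned features need not satisfy.

\appendix
%% ============================================================
\section{Full Proof of Proposition~\ref{prop:balance}}\label{app:balance}

For $j\in I$ define
\[
\psi_j(\beta):=2\int_{\Omega_j}b_j^d\,e^{-Y_j-[X_j]_+}\,dg-Z_j.
\]
Given $g$, the probability that $M_j>0$ is $e^{-[-X_j]_+}$. Hence, when $Z_j>0$,
\begin{equation}\label{eq:psi}
\psi_j=Z_j\bigl(2\,\Prob_j(M_j>0)-1\bigr).
\end{equation}
Since $\int b_j^de^{-Y_j}dg=1$, we also have $\psi_j\le2-Z_j$.

\emph{Step 1: Continuity.}
On a compact subset of $(0,1)^I$, all tilts are at most some $\bar\beta<1$. The
integrands defining $\psi_j$ are then bounded by $e^{-(1-\bar\beta)\|g\|}$. At a
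given $\beta$, the indicator $\mathbf 1_{\Omega_j}(g)$ is locally constant in
$\beta$ for every $g$ outside finitely many hyperplanes. Dominated convergence
shows that $\psi_j$ is continuous on $(0,1)^I$.

\emph{Step 2: Large tilts.}
We show that $Z_j\to\infty$ as $\beta_j\to1$, uniformly in the other tilts.
Choose $\eta\in(0,1/2]$ with $3\eta\le\|q_j-q_k\|$ for all distinct $j,k\in I$.
Suppose that $\beta_j\ge1-\eta^2/2$ and $\|\hat g-q_j\|\le\eta$. Then
\[
\beta_j\langle\hat g,q_j\rangle\ge1-\eta^2,\qquad
\beta_k\langle\hat g,q_k\rangle\le1-2\eta^2\quad(k\ne j).
\]
Since $b_j\ge h_j$ and $b_k\le1$, the cell $\Omega_j$ contains the fixed set
\[
T_j:=\bigl\{g:\ \|\hat g-q_j\|\le\eta,\ \ \eta^2\|g\|\ge d\log(1/h_j)\bigr\}.
\]
Therefore $Z_j\ge h_j^d\int_{T_j}e^{\beta_j\langle g,q_j\rangle-\|g\|}dg$. The
set $T_j$ contains a half-infinite cylinder of radius $1$ around the ray through
$q_j$. On that cylinder $\langle g,q_j\rangle-\|g\|\ge-1$. By monotone
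convergence, the lower bound tends to infinity as $\beta_j\to1$.

\emph{Step 3: The fixed point.}
Let $\beta_j^-\in(0,1)$ be the tilt at which $a_j=1/(2d)$. By Step 2 there is
$\beta^+<1$, larger than every $\beta_j^-$, such that $\beta_j=\beta^+$ implies
$Z_j>2$ and hence $\psi_j<0$. Consider the box
$\prod_{j\in I}[\beta_j^-,\beta^+]$. The map that sends $\beta$ to the point of
the box nearest to $\beta+\psi(\beta)$ is continuous, so it has a fixed point.

At a fixed point, $\psi_j>0$ would force $\beta_j=\beta^+$, which is impossible.
If $\psi_j<0$, then $\beta_j=\beta_j^-$. By \eqref{eq:psi}, the cases $\psi_j=0$
and $\psi_j<0$ give (a) and (b), respectively. \qed

%% ============================================================
\section{Full Proof of Proposition~\ref{prop:cell}}\label{app:cell}

We omit the index $j$. By Lemma~\ref{lem:margin}, we must show that
$f(0)\ge1/(K\sqrt{ad})$. Recall that $ad\ge1/2$ and $\E H\le2d$.

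\textbf{Case (a).}
Here $0$ is the median of $M$.

\emph{Step 1: Relating $X$ to $W$.}
By \eqref{eq:X}, the quantities $X$ and $W$ have the same sign, and
\[
X=\tfrac12\beta W^2+\beta r\|g\|^{1/2}\,W,\qquad
\beta^2r^2\|g\|\le2aY.
\]
Suppose that $|W|\le4$ and $H\le16d$. Then $Y=H-X\le16d+4\sqrt{2Y}$, so
$\sqrt Y\le4\sqrt d+6\le9\sqrt d$. It follows that
\begin{equation}\label{eq:Xbound}
|X|\le8+4\sqrt{2aY}\le63\sqrt{ad}
\qquad\text{whenever }|W|\le4\text{ and }H\le16d.
\end{equation}

\emph{Step 2: An interval of substantial mass.}
Let $\mathcal G:=\{H\le16d,\ E\le3\}$. Its complement has probability at most
$1/8+e^{-3}$. By Lemma~\ref{lem:conc}, at least one of $\Prob(W\ge4)$ and
$\Prob(W\le-4)$ is at most $e^{-4}$. Note that $1/2-1/8-e^{-3}-e^{-4}>1/4$.

In the first case, the event $\mathcal G\cap\{M\ge0,\ W<4\}$ has probability at
least $1/4$. On it, either $X\le0$ or $0<W<4$. By \eqref{eq:Xbound},
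$0\le M\le3+63\sqrt{ad}$ there.

In the second case, the event $\mathcal G\cap\{M\le0,\ W>-4\}$ has probability
at least $1/4$. On it, $X\le M\le0$ and so $-4<W\le0$. By \eqref{eq:Xbound},
$-63\sqrt{ad}\le M\le0$ there.

In both cases an interval of length at most $68\sqrt{ad}$ carries probability at
least $1/4$. Hence $\sup f\ge1/(272\sqrt{ad})$.

\emph{Step 3: The density at the median.}
Let $F$ be the distribution function of $M$. The function $f\circ F^{-1}$ is
concave on $(0,1)$, because its derivative $(\log f)'\circ F^{-1}$ is
nonincreasing; see \cite{bobkov}. A nonnegative concave function on $(0,1)$ is
at least half its supremum at the point $1/2$. Thus $f(0)\ge1/(544\sqrt{ad})$.

\textbf{Case (b).}
Now $a=1/(2d)$ and $\Prob(X\le0)\ge\Prob(M\le0)\ge1/2$. From $X\ge-aY$ we get
$H\ge Y/2$, and therefore $X\ge-H/d$. Markov's inequality gives
$\Prob(H>8d)\le1/4$, so $\Prob(-8\le X\le0)\ge1/4$. Consequently
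\[
f(0)=\E\bigl[e^X\mathbf 1\{X\le0\}\bigr]\ge e^{-8}/4.
\]
This suffices because $ad=1/2$. \qed

%% ============================================================
\section{Full Proof of Theorem~\ref{thm:few}}\label{app:few}

The Euclidean statement follows from the spherical one by the limit used in
Theorem~\ref{thm:main}. We may assume that $d$ exceeds an absolute constant. For
bounded $d$, the number $C$ is bounded and the trivial factor $C$ suffices.

Put $n:=d-1$ and $L:=1+2\log C$. Let $v(\vartheta)$ be the measure of a cap of
angular radius $\vartheta$. For a given code and $\vartheta\in(0,\pi/2)$, let
$V(\vartheta)$ be the measure of the union of its caps. Set
$N(\vartheta):=V(\vartheta)/v(\vartheta)\in[1,C]$.

\textbf{Step 1: $N$ is nonincreasing.}
Each Voronoi cell is star-shaped about its centre. Hence
$V(\vartheta)=\int_0^\vartheta S(\omega)v'(\omega)\,d\omega$ with $S$ bounded and
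nonincreasing. Here $S(\omega)$ is the sum, over the distinct centres, of the
fraction of directions that are still inside the cell at distance $\omega$. Thus
$N$ is a running average of $S$. It is nonincreasing and locally Lipschitz.

\textbf{Step 2: $N(\vartheta)\tan^L\vartheta$ is nondecreasing.}
Since $v'$ is proportional to $\sin^{n-1}$, on $(0,\pi/2)$ we have
\begin{equation}\label{eq:hazard}
n\cot\vartheta\le\frac{v'(\vartheta)}{v(\vartheta)}
\le\frac{1+n\cos^2\vartheta}{\sin\vartheta\cos\vartheta}.
\end{equation}
The left inequality follows from
$\cos\vartheta\int_0^\vartheta\sin^{n-1}\le\sin^n\vartheta/n$. For the right one,
write $s=\sin\vartheta$ and $c=\cos\vartheta$, and integrate
\[
\frac{d}{d\vartheta}\,\frac{s^nc}{1+nc^2}
=s^{n-1}\,\frac{n^2c^4+nc^2(1+s^2)-s^2}{(1+nc^2)^2}\le s^{n-1}.
\]

Define $\vartheta^*\in[\vartheta,\pi]$ by $v(\vartheta^*)=V(\vartheta)$. Put
$\omega:=\min\{\vartheta^*,\pi/2\}$ and $z:=\tan\vartheta\cot\omega\in[0,1]$. If
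$\vartheta^*<\pi/2$, then (F3) gives
$V(\vartheta+\varepsilon)\ge v(\vartheta^*+\varepsilon)$ for small
$\varepsilon>0$. Together with \eqref{eq:hazard}, this gives
$V'/V\ge n\cot\omega$ wherever $V$ is differentiable. The same bound is trivial
if $\vartheta^*\ge\pi/2$. Hence, almost everywhere,
\[
-\frac{d\log N}{d\log\tan\vartheta}
=sc\Bigl(\frac{v'}v-\frac{V'}V\Bigr)\le1+nc^2(1-z).
\]
On the other hand, \eqref{eq:hazard} gives
\[
\log C\ge\log\frac{v(\omega)}{v(\vartheta)}\ge n\log\frac{\sin\omega}{\sin\vartheta}
=-\frac n2\log\bigl(1-c^2(1-z^2)\bigr)\ge\frac n2\,c^2(1-z).
\]
So the first display is at most $L$, as claimed. Steps 1 and 2 show that,
whenever $\tan\Theta=\xi\tan\vartheta$,
\begin{equation}\label{eq:slow}
e^{-L[\log\xi]_+}\,N(\vartheta)\le N(\Theta)\le e^{L[-\log\xi]_+}\,N(\vartheta).
\end{equation}

\textbf{Step 3: Gaussian comparison.}
Let $\vartheta$ be the angular radius of the given caps, and put
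$t:=\sqrt d\cot\vartheta$. Let $G$ be a standard Gaussian vector, and define
$\Theta:=\arccos(t/\|G\|)$ when $\|G\|>t$. Conditioning on $\|G\|$ gives
\[
\Prob(\exists j:\langle G,p_j\rangle>t)
=\E\bigl[N_P(\Theta)\,v(\Theta)\,\mathbf 1\{\|G\|>t\}\bigr]
=\E\bigl[N_P(\Theta)\,\mathbf 1\{G_1>t\}\bigr],
\]
and likewise for $Q$. Write $\E^*$ for expectation conditional on $G_1>t$. By
(F1), $\E^*N_P(\Theta)\le\E^*N_Q(\Theta)$. Moreover,
$\tan\Theta=\xi\tan\vartheta$, where
\[
\xi^2=\frac{\chi_n^2+(G_1^2-t^2)}d,\qquad\chi_n^2:=G_2^2+\dots+G_d^2.
\]
By \eqref{eq:slow},
\begin{equation}\label{eq:fewfinal}
N_P(\vartheta)\;\E^*e^{-L[\log\xi]_+}\le N_Q(\vartheta)\;\E^*e^{L[-\log\xi]_+}.
\end{equation}

\textbf{Step 4: The two expectations.}
The Gaussian hazard rate at $t$ is at most $t+1/t$, which gives
$\E^*(G_1^2-t^2)\le2$. Therefore
\[
\E^*[\log\xi]_+\le\tfrac12\,\E^*[\xi^2-1]_+\le\frac{\sqrt{2n}+2}{2d}.
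\]
By Jensen's inequality, the expectation on the left of \eqref{eq:fewfinal} is at
least $e^{-KL/\sqrt d}$.

For the right side, let $k:=\lceil2\sqrt d\,\rceil$, so that $L\le2k$. For large
$d$,
\[
\E^*\xi^{-2k}\le\E(\chi_n^2/d)^{-k}=\prod_{i=1}^k\frac d{d-1-2i}\le K.
\]
Convexity of the exponential gives
\[
\E^*e^{L[-\log\xi]_+}\le1+\frac L{2k}\Bigl(\E^*e^{2k[-\log\xi]_+}-1\Bigr)
\le1+\frac{KL}{\sqrt d}.
\]
Since $L\le3\sqrt d$ and $L\le4\log C$, inequality \eqref{eq:fewfinal} yields
$N_P(\vartheta)\le(1+K\log C/\sqrt d)\,N_Q(\vartheta)$. \qed

%% ============================================================
\end{document}
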